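# The Exact Worst-Case Trade-Off Between Deadline Stretch and Timely-Throughput in Multi-Hop Networks: Unreliable Unit-Capacity Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Kumar found the optimal timely-throughput of a multi-hop network with unreliable, non-interfering links when link capacities need only hold on average. We ask how much of it can be guaranteed when capacities hold in every slot, and deadlines are multiplied by $s>1$ and extended by a constant. For unit capacities the worst-case answer is exactly the fraction $1-1/s$.

If all capacities are at least $C$, a decentralized policy gives every flow the fraction $1-1/(1+C(s-1))$, up to any $\epsilon>0$. This holds for i.i.d. arrivals and any average-constraint solution in which packets do not reuse links they have crossed. The policy uses blank packets and two error-free framing bits per transmission opportunity. The additive constant depends on $s$, $C$, $\epsilon$, the least link reliability and the burstiness of arrivals. It does not depend on the topology, the number of flows or the route lengths. No centralized policy can guarantee more when $C=1$, and the worst-case loss is asymptotic to $1/(C(s-1))$ as $C\to\infty$.

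The main step is a law of large numbers for end-to-end delay under this policy. It is uniform over networks, and allows routes that overlap, overtake and form cycles.

**Index Terms:** Communication networks, timely-throughput, hard deadlines, decentralized scheduling, product-form networks.

## I. Introduction

Backpressure scheduling [2] showed that local decisions can attain the whole throughput region of a network. Singh and Kumar [1] obtained a counterpart for packets that are useless after their deadlines. When resources are constrained only on average, each packet can solve its own small transportation problem and ignore all other traffic, and the result is optimal for the network.

An actual link has a capacity in every slot. To see why this matters, consider a packet that must cross a thousand links, each carrying one packet per slot. If conflicts are settled by dropping packets, as in the truncation policy of [1], it may have a thousand chances to be dropped. If they are settled by queueing, its delays at different links are dependent, since other packets can travel with it, or leave its route and rejoin it. A bound on its mean delay does not say whether it meets its deadline.

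Our main contribution is to determine the worst-case cost of these conflicts at unit capacity. With deadlines stretched by the factor $s$ and extended by a size-independent constant, the fraction of the average-constraint timely-throughput that can be kept is $1-1/s$. A policy that uses no network state approaches this fraction, under mild conditions on routes and link signaling given below. On a long line of unreliable links, a controller that sees the whole network can do no better.

Section II describes the results, Section III earlier work, and Section IV the model. Section V defines the policy. Section VI computes its mean delay, and Sections VII and VIII show that the delay is concentrated. Section IX derives the throughput guarantees, and Section X proves the converse. Section XI concludes.

## II. Problem Considered and Main Results

We start from a *plan*, which assigns a single-packet policy to each flow and respects the link capacities on average. Suppose it gives flow $f$ the timely-throughput $r_f$ at relative deadline $\tau_f$. Let every link have capacity at least $C$, and put

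$$\theta^\star=1-\frac{1}{1+C(s-1)}. \tag{1}$$

Our policy may send blank packets, and it needs two error-free framing bits per transmission opportunity. We prove the following.

- *Achievability (Theorem 3).* The policy respects all capacities in every slot. It gives each flow at least $(1-\epsilon)\theta^\star r_f$ at deadline $s\tau_f+D$. If packets do not reuse links they have crossed, then $D$ depends only on $s$, $C$, $\epsilon$, the least link reliability and the burstiness of arrivals.
- *Optimality (Theorems 5 and 6).* For $C=1$ no policy can replace $\theta^\star$ by a larger constant. For fixed $s$ and $C\to\infty$, the loss $1-\theta^\star$ is optimal up to a factor $1+o(1)$. Both statements concern the worst network.
- *Delay (Theorems 1 and 2).* An attempt on a link of capacity $C_\ell$ and load $\rho_\ell$ takes on average $1+\rho_\ell/(C_\ell(1-\rho_\ell))$ slots, plus a pause that can be made arbitrarily small. For a fixed pause probability, loads bounded away from one and bounded repetition of attempts, the total delay of $n$ attempts deviates from its mean by $O(n^{6/7})$, uniformly over networks.

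Our constant $D$ is large, so the sharp result concerns long deadlines. For Poisson arrivals, Theorem 4 gives an explicit guarantee that holds for all plans and all deadlines, with no additive constant and a smaller fraction.

Two ideas are involved. First, a link treats the packets that reach it together as one job, serves jobs last-come first-served, and releases each job as a whole. This turns Poisson batches into Poisson batches without exceeding the capacity. Second, packets occasionally pause and links occasionally idle. This randomness lets us move an interfering packet along its own route in the analysis, and so average the load that a given packet meets.

## III. Previous Works

Timely-throughput was introduced for a single access point by Hou, Borkar and Kumar [3]. Singh and Kumar [1] solved the multi-hop problem under average constraints. Under hard constraints, their truncated policy loses $O(1/\sqrt N)$ when the capacities and traffic of a fixed network are scaled by $N$.

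Tsanikidis and Ghaderi [4] made this non-asymptotic. They obtain a fraction $1-\epsilon$ of the optimum, with no change of deadlines, when capacities are at least of order $\epsilon^{-2}\log(L/\epsilon)$. Here $L$ is the longest route. With any fixed stretch and an additive constant, our result needs capacity only of order $1/\epsilon$, independently of $L$, and it also covers unit capacity.

For adversarial traffic the guarantees deteriorate with $L$ [5]. The per-packet delay bounds of Andrews et al. [6] depend on session rates, and the deadline stretch of Andrews and Zhang [7] depends on network size. Interference is treated in [8], [9].

Our mean delay formula has the form of Kleinrock's [10]. The product form of preemptive last-come first-served queues is classical in continuous time [11], and Daduna and Schassberger [12] developed discrete-time product forms. Lemma 1 applies this idea to batches.

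The closest policies are those of El Gamal et al. [13] and Jagabathula and Shah [14]. They emulate a continuous-time product-form network and obtain mean delay linear in the hop count. Huang, Lin and Wang [15] obtain the same order by window control. These results do not give a sharp constant for hard deadlines.

Sojourn time distributions in product-form networks are known on overtake-free paths [16]. With overtaking, successive sojourn times can be dependent [17], and we know of no earlier concentration bound that is uniform over networks. Our proof adapts the resolvent method of Kipnis and Varadhan [18], and the device of moving particles and averaging over blocks from hydrodynamic limits [19]. The converse uses Rost's theorem on queues in series [20], [21].

## IV. The System Model

The network is a finite directed graph, and time is slotted. Link $\ell$ has $C_\ell\ge1$ transmission *opportunities* per slot, where $C_\ell$ is an integer. A packet can be attempted at most once per slot. Attempts succeed independently, with a probability that may depend on the link and on one of finitely many power levels. The transmitter learns the outcome, and a failed packet stays where it is. Links do not interfere.

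We make two additions to the model of [1]. A node may send a *blank* packet, which has a header and no useful payload. Also, two framing bits per opportunity reach the receiver without error, just as the acknowledgment reaches the transmitter. The converse allows unlimited control information.

There are finitely many flows. The numbers $a_f(t)$ of arrivals are i.i.d. in $t$ and independent across flows. They have means $A_f$ and satisfy

$$\mathbb E\,a_f(t)(a_f(t)-1)\le vA_f^2$$

for some $v\ge1$. Poisson, binomial and deterministic arrivals all have $v=1$. The timely-throughput of a flow at deadline $\tau$ is the long-run expected number of its packets per slot that are delivered within $\tau$ slots of arrival.

A *single-packet policy* $\pi_f$ controls one packet of flow $f$ for $\tau_f$ steps. At each step it waits, or attempts an outgoing link at some power, possibly at random. Let $N_{f,\ell}$ be its number of attempts on link $\ell$. A *plan* is a family $(\pi_f)$ such that

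$$\sum_f A_f\,\mathbb E N_{f,\ell}\le C_\ell\quad\text{for all }\ell. \tag{2}$$

Its timely-throughputs are $r_f=A_f\,\mathbb P(\pi_f\text{ delivers the packet})$. By [1], a plan maximizes any weighted timely-throughput under average constraints, and one can be found by linear programming. Its value is an upper bound for every policy that obeys the hard constraints at the deadlines $\tau_f$.

A plan has *repetition index* $b\ge1$ if

$$\sum_f A_f\,\mathbb E N_{f,\ell}^2\le b\,C_\ell\quad\text{for all }\ell. \tag{3}$$

Suppose that every attempt succeeds with probability at least $p$, and that no packet attempts a link it has already crossed. The second condition is automatic when each flow uses a fixed path, or an acyclic set of links. Any attempt on $\ell$ is then followed by at most $(1-p)/p$ further attempts on $\ell$, in expectation. Hence $\mathbb EN_{f,\ell}^2\le(2/p)\,\mathbb EN_{f,\ell}$, and we may take $b=2/p$.

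## V. The Batch-Stack Policy

The policy has an admission probability $\theta$ and a pause probability $\eta\in[0,1/2]$. We assume Poisson arrivals until Section IX.

Each arrival is admitted with probability $\theta$. An admitted packet follows $\pi_f$ on a virtual clock carried in its header. Waiting steps of $\pi_f$ are skipped at once, and time spent in queues does not advance this clock. A packet that has chosen its next link, but has not joined a batch there, is *ready*.

Each link keeps a stack of unfinished batches, and does the following in every slot.

1. *Split.* Each ready packet independently pauses with probability $\eta$. Otherwise it joins one of $C_\ell$ *incoming batches*, chosen uniformly. Each incoming batch also receives an independent Poisson$(\eta)$ number of *idle tokens*.
2. *Serve.* For $k=1,\dots,C_\ell$ in turn, incoming batch $k$ is put on top of the stack if it is nonempty. Opportunity $k$ then serves one unserved member of the top batch, if there is a top batch. A packet is served by one attempt, and a token by silence. If the top batch is now finished, it is removed and becomes *outgoing batch* $k$. Otherwise outgoing batch $k$ is empty.
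3. *Release.* Tokens in outgoing batches vanish. Packets in outgoing batches take their next decision under $\pi_f$, at the receiver if their attempt succeeded and at the transmitter if it failed. Those with another attempt to make are ready in the next slot, together with the paused packets and the new arrivals.

The schedule in Step 2 does not depend on the outcomes of attempts, so it can be computed at the start of the slot. The two framing bits say whether a batch was added and whether one was finished. The receiver can therefore mirror the stack and hold each decoded packet until its batch ends. A packet whose deadline expires is replaced by a blank that continues in its place.

For example, incoming batches of sizes $3,2,0,1,0,0$ give outgoing batches of sizes $0,0,2,1,0,3$. The link serves one member at each opportunity, yet its output is a rearrangement of its input.

## VI. The Product Form and the Mean Delay

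### A. The Stationary Law

Steps 1 and 2 never use the outcomes or decisions of a packet. We may therefore draw all of these when the packet arrives. The result is its *itinerary* $\sigma$. There are finitely many itineraries, and they arrive as independent Poisson streams, of rates $\lambda_\sigma>0$. We ignore those that make no attempts.

A packet waiting to complete the $i$-th attempt of $\sigma$ has *class* $c=(\sigma,i)$. Write $\ell(c)$ for the link of that attempt, $\lambda_c=\lambda_\sigma$, and $c+j=(\sigma,i+j)$. In Sections VI–VIII we assume that

$$\rho_\ell:=\eta+\frac1{C_\ell}\sum_{c:\ell(c)=\ell}\lambda_c\le\rho<1\quad\text{for all }\ell. \tag{4}$$

By (2), $\rho_\ell\le\theta+\eta$.

A batch $B$ at link $\ell$, with $B_0$ tokens and $B_c$ packets of class $c$, has weight

$$w(B)=\frac{\eta^{B_0}}{B_0!}\prod_c\frac{(\lambda_c/C_\ell)^{B_c}}{B_c!}.$$

Between opportunities, a stack $S$ is a finite list of pairs $(B,j)$, where $j\in\{1,\dots,|B|-1\}$ counts the unserved members of $B$. Its weight $w(S)$ is the product of the weights of its batches. The total weight of all pairs is

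$$\sum_{a\ge2}(a-1)\frac{\rho_\ell^a}{a!}=1-(1-\rho_\ell)e^{\rho_\ell}.$$

The total weight of all stacks is thus $Z_\ell=e^{-\rho_\ell}/(1-\rho_\ell)$.

**Lemma 1.** *One opportunity maps the pair (incoming batch, stack) bijectively to the pair (outgoing batch, new stack), and preserves the product of the two weights. A batch with one member passes through and leaves the stack unchanged.*

*Proof:* The last statement follows from Step 2. To invert the map, let $(B',S')$ be the result.

- If $|B'|=1$, the input was $(B',S')$.
- If $|B'|\ge2$, the incoming batch was empty, and the stack was $S'$ with $(B',1)$ on top.
- If $B'$ and $S'$ are empty, both inputs were empty.
- If $B'$ is empty and $S'$ has top $(B,j)$ with $j=|B|-1$, then $B$ has just arrived. If $j<|B|-1$, nothing arrived and the top was $(B,j+1)$.

In every case the same nonempty batches are present before and after. ∎

The state $Y$ at the start of a slot consists of the ready counts and the stacks. Let $\Pi$ be the law under which these are independent, the ready count of class $c$ is Poisson$(\lambda_c/(1-\eta))$, and the stack at $\ell$ has law $w/Z_\ell$.

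**Lemma 2.** *The law $\Pi$ is stationary.*

*Proof:* After Step 1, the paused counts $H_c$ are Poisson with means

$$h_c=\frac{\eta\lambda_c}{1-\eta},$$

and each incoming batch at $\ell$ has law $e^{-\rho_\ell}w$. These variables and the stacks are independent. By Lemma 1 the same is true after Step 2, with outgoing batches in place of incoming ones. So the released counts are independent Poisson$(\lambda_c)$ variables. Step 3 gives ready counts with means $h_c+\lambda_c=\lambda_c/(1-\eta)$. ∎

The empty state is reached from any state if there are no arrivals, pauses or tokens for long enough. Long-run averages from an empty start are therefore given by $\Pi$.

### B. A Marked Packet

We shall often use the identity

$$x\,\mathbb E\,G(N+1)=\mathbb E[N\,G(N)],\qquad N\sim\text{Poisson}(x). \tag{5}$$

Fix an itinerary $\sigma$ whose attempts use the links $\ell_1,\dots,\ell_n$. Let $\nu$ be the law of a state drawn from $\Pi$, with one extra *marked* packet ready in class $(\sigma,1)$. Let $T$ be the number of slots it takes to finish. By (5), packets with itinerary $\sigma$ and delay at most $t$ occur at the long-run rate $\lambda_\sigma\mathbb P_\nu(T\le t)$.

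Let the marked packet restart its itinerary whenever it finishes. Each passage is a *lap*, and the time spent in one class, including pauses, is a *visit*.

A *configuration* $W$ lists the paused packets, incoming batches and stacks just after Step 1, together with the arrivals for the next slot. It determines the states $Y_0(W)$ and $Y_1(W)$ at the start of this slot and the next. Without a marked packet, its probability is a constant times

$$\mathbb P(\text{arrivals})\prod_c\frac{h_c^{H_c}}{H_c!}\prod_{B\text{ incoming or stacked}}w(B). \tag{6}$$

Define a measure $\mathsf m$ on configurations with a marked packet by applying the same formula, with the same constant, to the unmarked members. Multiply by $\eta/(1-\eta)$ if the marked packet is paused, and by $1/C_\ell$ if it is in a batch at link $\ell$. The marked packet counts toward the size of its batch. Finally, put

$$\bar t_\ell=\frac1{1-\eta}+\frac{\rho_\ell}{C_\ell(1-\rho_\ell)}.$$

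**Lemma 3.**

1. *The measure $\mathsf m$ is invariant. Given $Y_1$ and the event that the marked packet is released, the index of its outgoing batch is uniform.*
2. *The configurations in which the marked packet has class $c$ have mass $\bar t_{\ell(c)}$.*
3. *For every $G\ge0$ we have $\mathbb E_\nu\sum_{t=0}^{T-1}G(W_t)=\int G\,d\mathsf m$. Under $\mathbb P_\nu$, the state $Y_T$ has law $\nu$.*

*Proof:* 1) Under $\mathsf m$, a ready marked packet in $Y_0$ carries the factor $\eta/(1-\eta)+C_\ell\cdot(1/C_\ell)=1/(1-\eta)$, and $W$ arises from $Y_0$ by Step 1. By Lemma 1, $\mathsf m$ has the same product formula in terms of outgoing batches and new stacks. In $Y_1$ the marked packet is ready in a given class either after a pause, with factor $\eta/(1-\eta)$, or after release from the previous class, with total factor $1$. The unmarked packets merge as in Lemma 2. Thus $Y_1$ and $Y_0$ have the same measure. Each outgoing index contributes equally.

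2) The ready positions have mass $1/(1-\eta)$. A stacked marked batch with $a$ other members has $a$ possible values of $j$. Such pairs have total weight $\sum_a a\rho_\ell^a/(a!\,C_\ell)=\rho_\ell e^{\rho_\ell}/C_\ell$. The parts of the stack above and below it contribute $Z_\ell$ each, and the normalization contributes $1/Z_\ell$. The product is $\rho_\ell/(C_\ell(1-\rho_\ell))$.

3) The measure $\mathsf m$ is finite, and the end of a lap can be reached from every state. The stationary chain therefore begins laps infinitely often in both directions of time. By the proof of 1), the configurations that end a lap have mass one, and are followed by a state with law $\nu$. Decomposing by the time at which the current lap began gives the formula. Applying it to the last slot of the lap gives the law of $Y_T$. ∎

Taking $G=1$ gives the mean delay.

**Theorem 1 (Mean Delay).** *For Poisson arrivals satisfying (4), $\ \mathbb E_\nu T=\sum_{i=1}^n\bar t_{\ell_i}$.*

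The mean alone does not settle whether deadlines are met. On a reliable unit-capacity line with one flow and $\eta=0$, a batch of size $j$ stays intact and needs at least $j$ slots at every hop. The delay per hop is then not concentrated, however long the line is. This is why the policy has pauses and tokens.

## VII. Moving an Interfering Packet Along Its Route

In this section and the next, $\eta>0$. The symbols $\mathbb P$, $\mathbb E$ and the $L^2$ norm $\|\cdot\|$ refer to the stationary marked chain, with $\mathsf m$ normalized to mass one. We write $\lesssim$ for an inequality up to an absolute constant.

Let $\ell_*$ be the link of the marked packet's class at the start of the slot, with capacity $C_*$ and load $\rho_*$. Given the marked packet's position and all stacks, the unmarked counts in the paused sets and incoming batches are independent Poisson variables. We apply (5) under this conditioning.

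Fix a function $u\in L^2$ of the state. Let $y+\delta_d$ be the state $y$ with one more unmarked ready packet of class $d$. Set $\delta_d=0$ if $d$ lies beyond the end of its itinerary. Define

$$\Delta(W)=u(Y_1)-u(Y_0),\qquad \gamma_d(y)=u(y+\delta_{d+1})-u(y+\delta_d).$$

The next lemma says that a function which changes little over one slot also changes little when a single packet is advanced.

**Lemma 4.** *Fix $j\ge0$, and let $\mathcal C$ be the set of existing classes $c+j$ with $\ell(c)=\ell_*$. Then*

$$\mathbb E\sum_{d\in\mathcal C}\frac{\lambda_d}{C_*}\,|\gamma_d(Y_0)|\lesssim\eta^{-3}\|\Delta\|.$$

*Proof:* On triples $(W,d,k)$ with $d\in\mathcal C$ and $1\le k\le C_{\ell(d)}$, define the measure

$$\mathbb Q(W,d,k)=\mathbb P(W)\,\frac{\lambda_d}{C_*\,C_{\ell(d)}}.$$

Its mass is at most one, because $\sum_{d\in\mathcal C}\lambda_d\le C_*$. We must bound $\int|\gamma_d(Y_0)|\,d\mathbb Q$. Call incoming batch $k$ at link $\ell(d)$ the *selected batch*, and let $E$ be the set of triples for which it is a single token. We use the fact that a Poisson variable $N$ whose mean is at most a positive integer $C'$ has $\|N/C'\|_4\le2$.

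*Step 1: three perturbations.* Let $W^d$ be $W$ with one more paused packet of class $d$. If $d$ is the last class of its itinerary, let $W^{d+1}=W$. On $E$, let $W^\to$ be $W$ with the selected token replaced by a packet of class $d$. We claim that the $L^{3/2}(\mathbb Q)$ norms of

$$\Delta(W^d),\qquad\Delta(W^{d+1}),\qquad 1_E\,\Delta(W^\to) \tag{7}$$

are all $\lesssim\eta^{-1}\|\Delta\|$.

For the first, (5) and Hölder's inequality give

$$\int|\Delta(W^d)|^{3/2}d\mathbb Q=\mathbb E\Big[|\Delta|^{3/2}\sum_{d\in\mathcal C}\frac{\lambda_dH_d}{C_*h_d}\Big]\le\frac{\|\Delta\|^{3/2}}{\eta}\,\Big\|\frac{\sum_{d\in\mathcal C}H_d}{C_*}\Big\|_4\le\frac{2\|\Delta\|^{3/2}}{\eta}.$$

The second is treated in the same way, with last classes contributing at most $\mathbb E|\Delta|^{3/2}$.

For the third, (6) gives $\mathbb Q(W,d,k)=\eta\,\mathbb P(W^\to)/C_*$ on $E$. The number of triples with a given image $W^\to$ is at most the number of unmarked packets with classes in $\mathcal C$ in the incoming batches of that image. This number is conditionally Poisson with mean at most $C_*$, so Hölder's inequality applies again.

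*Step 2: the bound on $E$.* The configuration $W^d$ takes $Y_0+\delta_d$ to $Y_1+\delta_d$. Hence

$$\gamma_d(Y_1)-\gamma_d(Y_0)=\Delta(W^{d+1})-\Delta(W^d). \tag{8}$$

A lone token and a lone packet both leave the stack unchanged. So on $E$, the configuration $W^\to$ takes $Y_0+\delta_d$ to $Y_1+\delta_{d+1}$. This gives

$$\gamma_d(Y_1)=\Delta(W^\to)-\Delta(W^d),\qquad\gamma_d(Y_0)=\Delta(W^\to)-\Delta(W^{d+1}).$$

By Step 1, the function $\Gamma=1_E\,(|\gamma_d(Y_0)|+|\gamma_d(Y_1)|)$ has $L^{3/2}(\mathbb Q)$ norm $\lesssim\eta^{-1}\|\Delta\|$.

*Step 3: reduction to $E$.* We map each triple $(W,d,k)$ to a triple $(\widetilde W,d,k)\in E$. The map keeps the class of the marked packet, and keeps at least one of $Y_0,Y_1$. It is the identity on $E$. There are three other cases.

(a) *The selected batch is empty.* Add a token to it. This keeps $Y_0$, is injective, and multiplies the probability by $\eta$.

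(b) *The selected batch has two or more members.* Then outgoing batch $k$ is empty. Describe $W$ by its outgoing batches and new stacks, as Lemma 1 allows, and add a token to that outgoing batch. This keeps $Y_1$, is injective, and multiplies the probability by $\eta$. By Lemma 1, the selected batch of the resulting configuration is a single token.

(c) *The selected batch is a single packet.* Pause that packet and put a token in its place. This keeps $Y_0$. For an unmarked packet of class $e$, the probability is multiplied by

$$\frac{\eta^2C_{\ell(d)}}{(1-\eta)H_e(\widetilde W)}.$$

For the marked packet the factor is the same, with $1$ in place of $H_e(\widetilde W)$. Let $N$ be the number of unmarked paused packets at $\ell(d)$ in $\widetilde W$. The preimages of $\widetilde W$ in this case have total probability at most $\mathbb P(\widetilde W)(1+N)/(\eta^2C_{\ell(d)})$.

The image of $\mathbb Q$ therefore has density at most $1_E\,\xi$ with respect to $\mathbb Q$, where

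$$\xi=1+\frac2\eta+\frac{1+N}{\eta^2C_{\ell(d)}},\qquad\|\xi\|_{L^3(\mathbb Q)}\lesssim\eta^{-2}.$$

Consequently

$$\int|\gamma_d(Y_0)|\,d\mathbb Q\le\int\xi\,\Gamma\,d\mathbb Q+\int|\gamma_d(Y_1)-\gamma_d(Y_0)|\,d\mathbb Q.$$

Hölder's inequality and Step 2 bound the first term. Equation (8) and Step 1 bound the second. ∎

## VIII. Concentration of the End-to-End Delay

### A. The Delay as a Sum Over Slots

Let $I_k=1$ if opportunity $k$ of link $\ell_*$ in the current slot lies between the entry and the release of the marked packet's batch, inclusive. Otherwise let $I_k=0$. Let $a_k$ be the number of unmarked members of incoming batch $k$ at $\ell_*$, tokens included. The indicator $I_k$ depends only on the marked position, the initial stack and the incoming batches before $k$.

Write $\hat k=(k-(C_*+1)/2)/C_*$, and define $F=F^{\rm load}+F^{\rm in}+F^{\rm out}$ as follows.

- $F^{\rm load}=\sum_kI_k(a_k-\rho_*)/(C_*(1-\rho_*))$.
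- $F^{\rm in}$ equals $1$ if the marked packet pauses, equals $\hat k-\eta/(1-\eta)$ if it joins incoming batch $k$, and is $0$ otherwise.
- $F^{\rm out}$ equals $-\hat k$ if it is released in outgoing batch $k$, and is $0$ otherwise.

By Step 1 of the policy and Lemma 3,

$$\mathbb E[F^{\rm in}\mid Y_0]=0,\qquad\mathbb E[F^{\rm out}\mid Y_1]=0. \tag{9}$$

Each $a_k$ is conditionally Poisson$(\rho_*)$. So $\|F\|\lesssim1/(1-\rho)$, and the same bound holds conditionally on the marked packet's class.

**Lemma 5.** *Along a lap, $\ T-\mathbb E_\nu T=\sum_{t=0}^{T-1}F(W_t)$.*

*Proof:* Consider one visit with $P$ pauses. Suppose the packet enters at opportunity $k_0$ of slot $t_0$, and is released at opportunity $k_1$ of slot $t_1$. This covers $N=(t_1-t_0)C_*+k_1-k_0+1$ opportunities. They serve exactly the marked batch and the batches that arrive after it during this period. Hence $N=1+\sum I_ka_k$, where the sum runs over the visit.

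The sum of $F^{\rm load}$ over the visit is therefore

$$\frac{N-1-\rho_*N}{C_*(1-\rho_*)}=t_1-t_0+\hat k_1-\hat k_0-\frac{\rho_*}{C_*(1-\rho_*)}.$$

Adding $F^{\rm in}$ and $F^{\rm out}$ gives $(P+t_1-t_0+1)-\bar t_{\ell_*}$. This is the length of the visit minus $\bar t_{\ell_*}$. Sum over the visits and use Theorem 1. ∎

### B. Averaging Along the Interfering Routes

**Lemma 6.** *For every $u\in L^2$ and every integer $K\ge1$,*

$$|\mathbb E[F\,u(Y_0)]|\lesssim\frac1{1-\rho}\Big(K\eta^{-3}\|\Delta\|+\sqrt{\frac b{\eta K}}\;\|u\|\Big).$$

*Proof:* By (9), $F^{\rm in}$ contributes zero, and $F^{\rm out}$ contributes $-\mathbb E[F^{\rm out}\Delta]$, which is at most $\|\Delta\|$ in absolute value.

Put $J=\sum_kI_k/(C_*(1-\rho_*))$, so that $0\le J\le1/(1-\rho)$. Apply (5) to each class count in each incoming batch at $\ell_*$. Incoming tokens are not part of $Y_0$, so they contribute zero. We obtain

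$$\mathbb E[F^{\rm load}u(Y_0)]=\mathbb E\Big[J\sum_{c:\ell(c)=\ell_*}\frac{\lambda_c}{C_*}\big(u(Y_0+\delta_c)-u(Y_0)\big)\Big].$$

Replace $u(Y_0+\delta_c)$ by the average of $u(Y_0+\delta_{c+i})$ over $0\le i<K$. By telescoping and Lemma 4, the error is $\lesssim K\eta^{-3}\|\Delta\|/(1-\rho)$.

Let $g_d$ count the pairs $(c,i)$ with $\ell(c)=\ell_*$, $0\le i<K$ and $c+i=d$. The factor $J$ does not depend on the unmarked paused counts. So (5), applied to $H_d$, writes the averaged expression as

$$\mathbb E\Big[J\sum_d\frac{\lambda_dg_d}{C_*K}\big(u(Y_0+\delta_d)-u(Y_0)\big)\Big]=\mathbb E\Big[J\,u(Y_0)\sum_d\frac{\lambda_dg_d}{C_*K}\,\frac{H_d-h_d}{h_d}\Big].$$

Each ordered pair of attempts on $\ell_*$ within one itinerary is counted in $g_d^2$ for at most $K$ classes $d$. Thus (3) gives $\sum_d\lambda_dg_d^2\le KbC_*$. Given $\ell_*$, the last sum in the display has mean zero and variance

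$$\sum_d\frac{\lambda_d^2g_d^2}{C_*^2K^2h_d}\le\frac{\sum_d\lambda_dg_d^2}{\eta\,C_*^2K^2}\le\frac b{\eta K}.$$

The Cauchy–Schwarz inequality completes the proof. ∎

### C. The Resolvent Estimate

**Theorem 2 (Uniform Concentration).** *Suppose that arrivals are Poisson, (4) holds, $0<\eta\le1/2$, and the plan has repetition index $b$. Then every itinerary with $n$ attempts satisfies*

$$\mathbb E_\nu|T-\mathbb E_\nu T|\lesssim\frac{(b^2\eta^{-8})^{1/7}}{(1-\rho)^2}\;n^{6/7}.$$

*Proof:* Take $\alpha\in(0,1/2]$ and $\beta=1-\alpha$. Define

$$R_t=\sum_{j\ge0}\beta^jF(W_{t+j}),\qquad u(y)=\mathbb E[R_0\mid Y_0=y].$$

Both are in $L^2$. We have $R_0=F+\beta R_1$, and $\mathbb E[R_1\mid W_0]=u(Y_1)$ by the Markov property. Multiplying by $u(Y_0)$ and using stationarity gives

$$Q:=\mathbb E[F\,u(Y_0)]=\|u\|^2-\beta\,\mathbb E[u(Y_0)u(Y_1)]=\alpha\|u\|^2+\tfrac\beta2\|\Delta\|^2.$$

Hence $\|\Delta\|\le2\sqrt Q$ and $\|u\|\le\sqrt{Q/\alpha}$. Lemma 6 now yields

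$$\sqrt Q\lesssim\frac1{1-\rho}\Big(K\eta^{-3}+\sqrt{\frac b{\alpha\eta K}}\Big).$$

Squaring $R_0=F+\beta R_1$ gives

$$(1-\beta^2)\|R_0\|^2=\|F\|^2+2\beta\,\mathbb E[F\,u(Y_1)]\le\|F\|^2+2Q+2\|F\|\|\Delta\|\lesssim\|F\|^2+Q.$$

Since $1-\beta^2\ge\alpha$, it follows that

$$\alpha\|R_0\|\lesssim\frac1{1-\rho}\Big(\sqrt\alpha\,K\eta^{-3}+\sqrt{\frac b{\eta K}}\Big). \tag{10}$$

We now pass from the stationary chain to one lap. By Lemma 5,

$$T-\mathbb E_\nu T=\sum_{t<T}(R_t-\beta R_{t+1})=\alpha\sum_{t<T}R_t+\beta(R_0-R_T).$$

Lemma 3 and the Markov property give $\mathbb E_\nu\sum_{t<T}|R_t|=\mathbb E_\nu T\cdot\mathbb E|R_0|$. Also $\mathbb E_\nu T\le3n/(1-\rho)$.

Under $\mathbb P_\nu$, the variables $R_0$ and $R_T$ have the same law. By Lemma 3, the expected sum of $|F|$ over any one visit is $\lesssim(1-\rho)^{-2}$. The $(j+1)$-st visit starts at time $j$ or later, so $\mathbb E_\nu|R_0|\lesssim\alpha^{-1}(1-\rho)^{-2}$. Together with (10),

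$$\mathbb E_\nu|T-\mathbb E_\nu T|\lesssim\frac1{(1-\rho)^2}\Big(n\sqrt\alpha\,K\eta^{-3}+n\sqrt{\frac b{\eta K}}+\frac1\alpha\Big).$$

Let $x=(b^2/(\eta^8n))^{1/7}$. If $x\le1$, choose $K=\lceil b/(\eta x^2)\rceil$ and $\alpha=(x\eta^3/K)^2$. Each of the three terms in parentheses is then at most $4nx$, as required. If $x>1$, the trivial bound $2\,\mathbb E_\nu T$ suffices. ∎

## IX. Timely-Throughput Under Hard Link Capacities

We first reduce general arrivals to Poisson arrivals.

**Lemma 7.** *Let $0<\epsilon<1$. A source with mean arrival rate $A$ can emit an i.i.d. Poisson$(A)$ stream of real and blank packets that contains a fraction at least $1-\epsilon$ of its arrivals. Each of these is delayed by at most $2\lceil3v/\epsilon^3\rceil$ slots.*

*Proof:* Let $a$ be the number of arrivals in a slot. If $A\le\epsilon/v$, then

$$\mathbb P(a\ge1)\ge\frac{A^2}{\mathbb Ea^2}\ge\frac A{1+vA}\ge(1-\epsilon)A.$$

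The same bound holds for a Poisson$(A)$ variable. Couple the two, independently in each slot, so that both are positive with probability at least $(1-\epsilon)A$. On that event send one real packet. Let all other emitted packets be blank.

If $A>\epsilon/v$, generate the Poisson stream independently of the arrivals, and use frames of $M=\lceil3v/\epsilon^3\rceil$ slots. The arrivals of one frame fill the places in the next frame, and any surplus is dropped. Here $\operatorname{Var}a+A\le3vA^2/\epsilon$. The expected surplus is thus at most $A\sqrt{3vM/\epsilon}\le\epsilon MA$. ∎

**Theorem 3 (Achievability).** *Let $s>1$ and $C\ge1$, and let $\theta^\star$ be given by (1). There is a constant $\kappa=\kappa(s,C)$ with the following property. Take any network as in Section IV with all capacities at least $C$, any plan with repetition index $b$, and any $\epsilon\in(0,1)$. Then the batch-stack policy, with suitable parameters and the sources of Lemma 7, gives every flow $f$ a timely-throughput of at least $(1-\epsilon)\theta^\star r_f$ at the deadline*

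$$s\tau_f+\kappa\,(b^2\epsilon^{-21}+v\epsilon^{-3}).$$

*Proof:* Put $\epsilon'=\epsilon/4$, and apply Lemma 7 with $\epsilon'$. Treat blank packets exactly like real ones, and choose

$$\theta=(1-2\epsilon')\theta^\star,\qquad\eta=\epsilon'\min\{\theta^\star,(s-1)/4\}.$$

Then $\rho_\ell\le(1-\epsilon')\theta^\star$. Since $\theta^\star/(C(1-\theta^\star))=s-1$, we have

$$\bar t_\ell\le1+2\eta+(1-\epsilon')(s-1)\le s-\epsilon'(s-1)/2.$$

An itinerary of flow $f$ has at most $\tau_f$ attempts. Apply Theorems 1 and 2, Markov's inequality, and the inequality $x+y\ge x^{6/7}y^{1/7}$. For $D>0$ they give

$$\mathbb P_\nu(T>s\tau_f+D)\le\frac{\kappa_1(b^2\epsilon^{-8})^{1/7}\tau_f^{6/7}}{\epsilon'(s-1)\tau_f/2+D}\le\kappa_2\Big(\frac{b^2\epsilon^{-14}}D\Big)^{1/7}.$$

The constants $\kappa_i$ depend only on $s$ and $C$. The right side is at most $\epsilon'$ when $D=\kappa_3b^2\epsilon^{-21}$.

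Packets of flow $f$ whose itineraries end in delivery enter at rate $\theta r_f$. Admission and itinerary are independent of whether a packet is blank, so a fraction at most $\epsilon'$ of these packets are blank. A fraction at most $\epsilon'$ spend more than $s\tau_f+D$ slots in the network. The remaining rate is at least $(1-2\epsilon')\theta r_f\ge(1-\epsilon)\theta^\star r_f$. Adding the source delay from Lemma 7 gives the stated deadline. ∎

The long-run transmission energy at each node, blanks included, is $\theta$ times that of the plan. So any average-power constraints met by the plan are still met.

Theorem 1 alone gives a weaker bound that needs no repetition index and no additive constant.

**Theorem 4 (All Plans and Deadlines).** *Suppose that arrivals are Poisson and all capacities are at least $C$. Let $y>0$, and let $k_f\ge0$ be integers with $C(k_f+1)\ge y\tau_f$. For any plan, the batch-stack policy with $\eta=0$ and $\theta=1-1/\sqrt{1+y}$ gives every flow a timely-throughput of at least*

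$$\frac{\sqrt{1+y}-1}{\sqrt{1+y}+1}\;r_f$$

*at the deadline $\tau_f+k_f$.*

*Proof:* The variable $T-n$ is a nonnegative integer with mean at most $\tau_f\theta/(C(1-\theta))$. Hence

$$\mathbb P_\nu(T>\tau_f+k_f)\le\frac{\theta}{y(1-\theta)}=\frac1{\sqrt{1+y}+1}.$$

Multiply the complementary probability by $\theta r_f$. ∎

For example, multiplying all deadlines by four keeps a third of every $r_f$ in any unit-capacity network with Poisson arrivals. With the additive constant of Theorem 3, the fraction rises to nearly three quarters.

## X. Optimality of the Trade-Off

Let $q_C(z)$ be the stationary mean number of customers in an M/M/$C$ queue with offered load $z<C$. This function increases from $0$ to $\infty$. Define $z_C(s)$ by $q_C(z_C(s))=sC$.

We use the following theorem of Rost [20]; see [21] for its queueing form. Consider $L$ exponential servers of rate one in series, empty at time zero except for an infinite backlog at the first. For fixed $x>0$, the time at which customer $\lfloor xL\rfloor$ leaves the last server, divided by $L$, converges in probability to $(1+\sqrt x)^2$.

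**Theorem 5 (Converse).** *Let $s\ge1$ and $\epsilon>0$, and let $C\ge1$ be an integer. There is $p>0$ such that, for every $D$, the following holds on some line of links with capacity $C$ and reliability $p$, carrying one Poisson flow. There is a plan with repetition index $2/p$, deadline $\tau$ and timely-throughput $r>0$, while every policy under the hard constraints, centralized or not, has timely-throughput at most*

$$\Big(\min\Big\{1-\frac1{Cs},\ \frac{z_C(s)}C\Big\}+\epsilon\Big)\,r$$

*at the deadline $s\tau+D$.*

*Proof:* Fix small $p,\delta>0$. Take $L$ links, arrival rate $A=Cp$, and $\tau=\lceil(1+\delta)L/p\rceil$. The plan attempts the next link at every step. It satisfies (2), has $b=2/p$, and has $r\to Cp$ as $L\to\infty$. Write $\tau'=\lfloor s\tau+D\rfloor$.

Give each of the $C$ channels of each link an independent Poisson clock of rate $\mu=-\ln(1-p)$. Declare an attempt successful if its channel rings during the slot, and date the crossing at the first ring. This reproduces the model. We derive two bounds.

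*First bound.* Consider the packets that arrive in a window of $t$ slots. Let $x_\ell$ count those that have crossed link $\ell$. It increases only when a clock of link $\ell$ rings, by one at a time, and $x_\ell\le x_{\ell-1}$ for $\ell\ge2$. By induction over the rings, $x_\ell$ is at most the number of departures from server $\ell$ in Rost's system, driven by the same clocks at rate $C\mu$ from the start of the window. All timely deliveries of these packets occur within $t+\tau'$ slots.

Let

$$a=\lim_{L\to\infty}C\mu\tau'/L=Cs(1+\delta)\mu/p>1,$$

and choose $t$ so that $C\mu t/L\to a^2-a$. By Rost's theorem, the number of departures by time $t+\tau'$ is $((a-1)^2+o(1))L$ in probability. The same holds in mean, since this number is at most a Poisson variable with mean $O(L)$. Dividing by $t$, the timely-throughput is at most

$$C\mu\,(1-1/a)+o(1). \tag{11}$$

*Second bound.* Fix $z\in(z_C(s),C)$, and let $\delta$ be so small that $(1+\delta)^2sC<q_C(z)$. Put $M=\lceil(1+\delta)A\tau'\rceil$. Call a packet *regular* if at most $M$ packets arrive in the $\tau'$ slots ending with its arrival slot. Other packets arrive at rate $o(1)$. At most $M$ regular packets are unexpired at any time.

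Now let $x_\ell$ count the regular packets that have crossed link $\ell$ and are either unexpired or were delivered on time. Put $x_0=x_L+M$. Then $x_\ell$ increases at rate at most $\mu\min\{x_{\ell-1}-x_\ell,C\}$, and expirations only decrease these counts.

Compare this with a closed ring of $L$ stations, each having $C$ exponential servers of rate $\mu$. Start the ring with independent queue lengths drawn from the stationary M/M/$C$ law with offered load $z$. This law is a mixture of the product-form equilibria of the ring [11]. It is therefore stationary, and each station has mean departure rate $\mu z$. The total population $M'$ satisfies $\mathbb P(M'\ge M)\to1$, by the law of large numbers.

Write the queue lengths as $y_{\ell-1}-y_\ell$, where $y_\ell$ increases at departures from station $\ell$, $y_0=y_L+M'$, and $y_L=0$ initially. On the event $\{M'\ge M\}$ we have $x\le y$ initially. Whenever $x\le y$ and $x_\ell=y_\ell$, the jump rate of $y_\ell$ is at least that of $x_\ell$. We may thus couple the systems so that $x\le y$ for all time on this event. The event is independent of the original network. Hence the timely-throughput is at most

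$$\frac{\mu z}{\mathbb P(M'\ge M)}+o(1)=\mu z+o(1). \tag{12}$$

Divide (11) and (12) by $r$. Choose $z$ close to $z_C(s)$, then $\delta$ and $p$ small, so that $\mu/p$ is close to one. These choices do not depend on $D$. Finally take $L$ large. ∎

We can now state the trade-off. Call a fraction $\theta$ *guaranteed* at $(s,C)$ if, for every $b$, there is a $D$ with the following property. In every network with Poisson arrivals and capacities at least $C$, and for every plan with repetition index $b$, some policy gives each flow at least $\theta r_f$ at the deadline $s\tau_f+D$. Let $\Theta(s,C)$ be the supremum of the guaranteed fractions.

**Theorem 6 (The Worst-Case Trade-Off).** *In the model of Section IV, for every $s>1$,*

$$\Theta(s,1)=1-\frac1s.$$

*For every integer $C\ge1$,*

$$\frac1{Cs}\le1-\Theta(s,C)\le\frac1{1+C(s-1)},$$

*and*

$$\lim_{C\to\infty}C\,\big(1-\Theta(s,C)\big)=\frac1{s-1}.$$

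*These statements hold whether all centralized policies are allowed, or only the batch-stack policy.*

*Proof:* Theorems 3 and 5 give the two inequalities, and they coincide when $C=1$.

For the limit, fix $0<a<1/(s-1)$ and put $z=C-a$. Let $P_C$ be the probability that all servers of the M/M/$C$ queue are busy. Erlang's formula and Stirling's approximation give

$$\frac1{P_C}=1+\frac aC\,\frac{C!}{z^C}\sum_{j<C}\frac{z^j}{j!}\le1+\frac aC\,\frac{C!\,e^z}{z^C}=1+O(C^{-1/2}).$$

Thus $q_C(z)=z+P_C\,z/a=(1+1/a+o(1))\,C$, which exceeds $sC$ for large $C$. So $z_C(s)<C-a$, and Theorem 5 gives $1-\Theta(s,C)\ge a/C$. Let $a$ increase to $1/(s-1)$, and compare with the upper bound on $1-\Theta(s,C)$. ∎

## XI. Conclusions and Future Work

The packet-by-packet plans of [1] remain useful when links carry only one packet per slot and routes are arbitrarily long. For plans with bounded repetition, stretching deadlines by $s$ and adding a size-independent constant keeps any fraction below $1-1/s$ of each flow's timely-throughput. No larger constant is possible. In this worst-case sense, knowledge of the network state does not help.

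Several questions remain. We do not know $\Theta(s,C)$ exactly for finite $C\ge2$. The exponent $6/7$ and the constant $D$ are unlikely to be best possible. We also do not know whether the constant $1-1/s$ can be attained without error-free framing bits, or without a bound on repetition. Finally, particular networks may allow much more than the worst-case fraction, and their exact timely-throughput regions remain to be found.
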